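# Parent Assignment Is Hard to Approximate to Any Nontrivial Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the parent assignment problem one is given $m$ observations of $n$ binary attributes and seeks a parent set of minimum cost for the last attribute. Koivisto proved that approximating the MDL or AIC cost to a ratio below 2 is LOGSNP-hard. We raise the ratio to $(mn)^{1-\epsilon}$, for every $\epsilon>0$, with the same notion of hardness. Conversely, an efficient algorithm for LOGSNP yields a randomized $(1+\epsilon)$-approximation, so all ratios between these two are equally hard under randomized reductions. The exact problem is hard even for the class LOGNP. Finally, we locate the threshold of approximability up to a constant factor. The empty parent set has ratio $O(m)$ for AIC and $O(m/\log m)$ for MDL and NML. A randomized polynomial-time algorithm can improve on these bounds by a computable unbounded factor if and only if Clique has a randomized fixed-parameter algorithm.

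## 1 Introduction

A Bayesian network is commonly learned by minimizing a cost that has one term for each attribute and its parents [2]. Once the attributes are ordered, what remains is the *parent assignment problem*: choose the parents of a single attribute, given an $m\times n$ data matrix. Under the full-multinomial model, the MDL and AIC penalties double with every added parent. An optimal set therefore has $O(\log m)$ members, and exhaustive search takes quasi-polynomial time.

Koivisto [1] explained the lack of faster algorithms by means of the class LOGSNP of Papadimitriou and Yannakakis [3]. His main theorem states that approximating either cost to the ratio $2-\epsilon$ is LOGSNP-hard. He excluded larger constant ratios under an additional inapproximability hypothesis, discussed in [4]. He left open whether the problem is LOGSNP-complete, and whether the NML cost is hard to approximate at all.

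We know of no later improvement stated for this problem, but much has since been proved about parameterized set cover [5–9]. In particular, Lin, Ren, Sun, and Wang [7] showed that every constant ratio is W[2]-hard. Feeding disjoint copies of their instances into Koivisto's reduction would exclude the ratio $(mn)^{1-\epsilon}$ if $\mathrm{FPT}\ne\mathrm{W}[2]$. This hypothesis implies $\mathrm{LOGSNP}\ne\mathrm P$ and is not known to follow from it. The resulting bound also leaves room for a ratio such as $m/\log^2 m$, which would beat the guarantee of the empty parent set.

In this paper we settle both the hypothesis and the ratio. Our main theorem (Theorem 2) replaces $2-\epsilon$ by $(mn)^{1-\epsilon}$ in Koivisto's theorem, for the same family of penalties and by a deterministic reduction. For MDL and AIC, its hypothesis cannot be weakened, apart from the use of randomness: if $\mathrm{LOGSNP}\subseteq\mathrm{BPP}$, then every ratio $1+\epsilon$ is achievable (Theorem 3). The exact problem, in contrast, is LOGNP-hard, so it is not LOGSNP-complete unless the two classes coincide (Theorem 1).

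We then close the remaining gap, for NML as well as for MDL and AIC. Any unbounded improvement on the guarantee of the empty set is W[1]-hard under randomized reductions (Theorem 4). This result needs a stronger hypothesis than Theorem 2, and we prove that the stronger hypothesis is necessary (Theorem 5).

Section 2 defines the costs and the problems. Section 3 treats exact minimization, Sect. 4 the ratios from $1+\epsilon$ to $(mn)^{1-\epsilon}$, and Sect. 5 the threshold. Section 6 discusses related techniques and open questions.

## 2 Preliminaries

Let $X$ be a 0-1 matrix of size $m\times n$, with $m\ge4$, and put $N=mn$. The last entry of a row is its *label*. Parent sets $S$ are subsets of the first $n-1$ attributes. We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2.

### 2.1 The Costs

A set $S$ partitions the rows into *cells* according to their pattern $u$ on $S$. Let cell $u$ have $m_u$ rows, of which $m_{uv}$ have label $v$. With $H$ the binary entropy function, the negative maximum log-likelihood is
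$$\beta(S)=\sum_u g(m_{u0},m_{u1}),\qquad g(a,b)=(a+b)\,H\Big(\frac a{a+b}\Big),\quad g(0,0)=0 .$$
We use the standard bounds $4p(1-p)\le H(p)\le2\sqrt p$ [10]. The first gives
$$2\min(a,b)\;\le\; a+b-\frac{(a-b)^2}{a+b}\;\le\; g(a,b)\;\le\; a+b. \tag{1}$$

The cost of $S$ is $\gamma(S)=\alpha(S)+\beta(S)$, and its minimum is denoted by OPT. The three penalties are
$$\alpha_{\rm MDL}=2^{|S|-1}\log m,\qquad \alpha_{\rm AIC}=2^{|S|},\qquad \alpha_{\rm NML}=\sum_{u:\,m_u>0}\log\Gamma(m_u),$$
where $\Gamma(r)=\sum_{j=0}^r\binom rj(j/r)^j(1-j/r)^{r-j}$. For NML, the numbers $2^{-\gamma(S)}$ sum to 1 over the $2^m$ possible label columns [1].

The two extreme terms of $\Gamma(r)$ equal 1, and the others lie between $1/\sqrt{2r}$ and 1 [11, Ch. 10, Lemma 7]. Thus $\max\{2,\sqrt{r/2}\}\le\Gamma(r)\le r+1$, and so
$$\max\{1,\tfrac13\log r\}\le\log\Gamma(r)\le\log(r+1). \tag{2}$$

Following [1], we also consider any positive penalty $\alpha(m,s)$, where $s=|S|$, with these properties:

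- (A1) $\alpha(m,s)\le a\,2^{bs}\log m$ for some constants $a,b\ge1$;
- (A2) $\alpha$ is computable in polynomial time;
- (A3) $\alpha(m,s+1)\ge2\,\alpha(m,s)$.

MDL and AIC are examples.

### 2.2 The Problems

Min Parent Assignment asks for a set of minimum cost. Parent Assignment asks whether OPT is at most a given number. Approximation ratios need hold only for sufficiently large $m$, and randomized algorithms must succeed with probability at least $2/3$.

We use two results of Papadimitriou and Yannakakis [3].

- Log-DS is LOGSNP-complete. It asks whether a directed graph with $n-1$ nodes has a set of $\lceil\log n\rceil$ nodes into which every other node has an arc. (This is the normalization of [1].)
- VC Dimension is complete for the class $\mathrm{LOGNP}\supseteq\mathrm{LOGSNP}$. Given a 0-1 matrix and a number $k$, it asks whether there are $k$ columns on which the rows show all $2^k$ patterns.

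Clique, parameterized by the clique size $k$, is W[1]-complete [12]. A *fixed-parameter* algorithm runs in time $h(k)$ times a fixed polynomial in the input size, for some computable $h$.

A *set system* consists of elements and *candidates*, each candidate covering some of the elements. In Transversal Cover the candidates are divided into nonempty groups $A_1,\dots,A_k$. The question is whether some *transversal*, that is, one candidate from each group, covers the set $U$ of all elements.

**Lemma 1.** *Log-DS reduces in polynomial time to Transversal Cover with $k=\lceil\log n\rceil$ and $|U|,|A_i|\le2^k$. Conversely, Transversal Cover reduces to Log-DS in time polynomial in the instance size and $2^k$.*

*Proof.* For the first claim, let $U$ and each group be copies of the node set. A node covers itself and the nodes it dominates.

For the converse, add for each group an element covered by exactly that group. Covers of size at most $k$ are now transversals. We may assume that every element is covered by some candidate. Draw arcs from each element to the candidates covering it, and from each candidate to a new root. The domination number is one more than the minimum cover size.

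Take the least $\ell\ge k+1$ such that $2^\ell-\ell$ exceeds the number of nodes. Add $\ell-k-1$ isolated nodes, and then add nodes pointing to the root until there are $2^\ell-1$ nodes. This graph has a dominating set of size $\ell$ exactly when there is a cover of size $k$. □

## 3 Exact Parent Assignment Is LOGNP-Hard

Koivisto's reduction uses only whether $\beta$ vanishes. The value of $\beta$ can also count. An extra row costs nothing if it is alone in its cell, but it costs almost one bit if it joins a large balanced cell. We use this to count distinct patterns.

**Theorem 1.** *Parent Assignment is LOGNP-hard for the MDL and AIC costs.*

*Proof.* Take an instance of VC Dimension with rows $y^1,\dots,y^c$. We may assume $2\le2^k\le c$. Create $k$ groups of attributes, each a copy of the columns. Add $\ell=\lceil3\log c\rceil+1$ *index attributes*, each forming a group of its own, and let $K=k+\ell$.

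For each $i\in[c]$ form a block of rows. It contains $y^i$ once with label 1. For each $j<i$, it contains $y^j$ exactly $c$ times with each of the two labels. These vectors are repeated across the first $k$ groups. On the index attributes, every block has its own vector with at least two 1s. The blocks have $M=c+c^2(c-1)<2^K$ rows in all.

Next let $Q=2^{3K}$. Add $Q$ copies of the zero row with label 0. For each group, add $Q$ copies of its indicator vector with label 1. The matrix has polynomial size and $m\le2^{4K}$. Hence $A=\alpha(m,K)$ satisfies $M<A<Q$.

A set that misses a group costs at least $2Q$ by (1). A set with more than $K$ members costs at least $2A$. For a transversal, the added rows lie in cells with a single label, and no cell meets two blocks. Its cost is therefore at most $A+M<2A$. So the optimum is a transversal.

Fix a transversal, and let $t_i$ count the $j<i$ for which $y^j$ and $y^i$ agree on the chosen columns. In block $i$, all cells except that of $y^i$ are balanced and cost one bit per row. The cell of $y^i$ has $2ct_i+1$ rows and costs $g(ct_i,ct_i+1)$. This falls short of its number of rows by exactly 1 if $t_i=0$. Otherwise, by (1), it falls short by less than $1/(2c)$.

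The number of indices $i$ with $t_i=0$ is the number $P$ of distinct patterns on the chosen columns. Thus
$$M-P-\tfrac12\le\beta\le M-P .$$
A positive instance has $\mathrm{OPT}\le A+M-2^k$, and a negative one has $\mathrm{OPT}\ge A+M-2^k+\frac12$. Any rational threshold strictly between these values completes the reduction. □

## 4 Approximate Parent Assignment Is Equivalent to LOGSNP

### 4.1 Approximating to the Ratio $N^{1-\epsilon}$ Is Hard

Since the penalty is exponential in the number of parents, we need a large gap in the cover size. The cover size must also stay logarithmic, so the reduction may increase it by only a constant factor. We achieve this by hashing a solution twice, over alphabets of constant size.

**Lemma 2.** *For all constants $c,\delta>0$ there is a constant $q$ with the following property. Given a set of at most $2^{ck}$ items, one can compute in time $2^{O(k)}$ maps $h_1,\dots,h_k$ from the set to $[q]$ such that any two distinct items agree under at most $\delta k$ of the maps.*

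*Proof.* Assign words of $[q]^k$ to the items greedily. Each assigned word excludes at most $2^kq^{(1-\delta)k}$ words, so $q>2^{(c+1)/\delta}$ suffices. □

**Lemma 3.** *Fix an integer $C\ge3$. An instance of Transversal Cover with $|U|,|A_i|\le2^k$ can be transformed in time $2^{O(k)}$ into a set system that has a cover of size $3k$ if the instance is positive, and no cover of size at most $Ck$ if it is negative.*

*Proof.* Apply Lemma 2 with $\delta=1/8$ to the disjoint union $A$ of the groups, obtaining $h_j:A\to[q]$. Apply it again with $\delta=1/(32C^2)$, obtaining $h'_t:[q]^k\to[q']$. The new candidates are the members of $A$, of $k$ copies $Y_1,\dots,Y_k$ of $[q]^k$, and of $k$ copies $Z_1,\dots,Z_k$ of $[q']^k$.

Let $R=\lfloor\log_{4/3}(Ck)\rfloor+1$. A *filter* consists of

- nested sets $[k]\supseteq I_1\supseteq\dots\supseteq I_R$ with $\sum_r|I_r|\le4Ck$,
- indices $j_1,\dots,j_R\in[k]$, and
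- symbols $a_{r,i}\in[q]$ for $r\in[R]$ and $i\in I_r$.

A candidate $x\in A_i$ *passes* the filter if $h_{j_r}(x)=a_{r,i}$ whenever $i\in I_r$. A candidate $y\in Y_j$ passes it if $y(i)=a_{r,i}$ whenever $j_r=j$ and $i\in I_r$.

The nested sets are determined by how many of them contain each $i$. So the number of filters is at most $\binom{4Ck+k}{k}k^Rq^{4Ck}=2^{O(k)}$.

A new element consists of an index $t\in[k]$ and a list, possibly empty, of at most $2C$ triples $(z,F,u)$. Here $z\in Z_t$, $F$ is a filter, and $u\in U$. The element is covered by

1. every member of $Z_t$ that occurs in none of the triples;
2. every $y\in Y_j$, $j\in[k]$, such that for some triple, $h'_t(y)=z(j)$ and $y$ does not pass $F$;
3. every $x\in A$ such that for some triple, $x$ passes $F$ and covers $u$.

The construction takes time $2^{O(k)}$.

Suppose first that a transversal $x_1,\dots,x_k$ covers $U$. Select it together with
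$$y_j=(h_j(x_i))_{i\in[k]}\in Y_j,\qquad z_t=(h'_t(y_j))_{j\in[k]}\in Z_t\qquad(j,t\in[k]).$$
Consider an element with index $t$. Either rule 1 covers it, or it has a triple $(z_t,F,u)$. In the latter case, if some $y_j$ does not pass $F$, then rule 2 applies. Otherwise every $x_i$ passes $F$, and rule 3 applies to one that covers $u$.

Suppose now that the instance is negative, and let $S$ be a set of at most $Ck$ candidates. We construct an element that $S$ misses.

*Choosing $t$.* More than $k/2$ of the sets $S\cap Y_j$ have size at most $2C$. These small sets contain at most $2C^2k$ pairs in all. On average over $t$, at most $k/16$ of the pairs collide under $h'_t$. So at most a quarter of the indices $t$ have $k/4$ or more colliding pairs. Also, more than half of the indices $t$ satisfy $|S\cap Z_t|\le2C$.

We can therefore fix $t$ with $|S\cap Z_t|\le2C$ and a set $J\subseteq[k]$ with $|J|\ge k/4$, such that $h'_t$ is injective on $S\cap Y_j$ for all $j\in J$.

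*Choosing a triple for each $z\in S\cap Z_t$.* For $j\in J$, at most one $y\in S\cap Y_j$ satisfies $h'_t(y)=z(j)$. Call it $\hat y_j$, and choose $\hat y_j\in Y_j$ arbitrarily if there is none. Call $x\in S\cap A_i$ *wrong* if $h_j(x)\ne\hat y_j(i)$ for at least a quarter of the indices $j\in J$. Two members of $S\cap A_i$ that are not wrong would agree under more than $|J|/2\ge k/8$ of the maps $h_j$. Hence each $S\cap A_i$ has at most one member that is not wrong.

We build a filter $F$ that no wrong candidate passes. Let $W_1$ be the set of wrong candidates. In stage $r$, let $I_r$ index the groups that meet $W_r$. By averaging, there is $j_r\in J$ such that at least a quarter of the candidates in $W_r$ satisfy $h_{j_r}(x)\ne\hat y_{j_r}(i)$, where $x\in A_i$. Remove these candidates to obtain $W_{r+1}$, and set $a_{r,i}=\hat y_{j_r}(i)$ for $i\in I_r$. Since $|W_r|\le(3/4)^{r-1}Ck$, we have $\sum_r|I_r|\le4Ck$ and $W_{R+1}=\emptyset$.

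The members of $S\cap A$ that pass $F$ lie within a transversal, so they miss some $u\in U$. Moreover, every $y\in S\cap Y_j$ with $h'_t(y)=z(j)$ passes $F$. Indeed, either $j\notin J$ and $F$ imposes no condition on $y$, or $y=\hat y_j$.

Take the element formed by $t$ and these triples $(z,F,u)$. None of the three rules applies to any member of $S$. □

We can now prove the main theorem.

**Theorem 2.** *Let $\alpha$ satisfy (A1–A3). For every $\epsilon\in(0,1)$, approximating Min Parent Assignment to the ratio $(mn)^{1-\epsilon}$ is LOGSNP-hard, by a deterministic polynomial-time reduction.*

*Proof.* Let $a,b$ be as in (A1), and choose an integer $C\ge(3b+1)/\epsilon$. Apply Lemmas 1 and 3 to an instance of Log-DS. The resulting system has at most $2^{Dk}$ candidates and at most $2^{Dk}$ elements, for an integer constant $D$. Take $w=3D+1$ disjoint copies of it. A positive instance now has a cover of size $3wk$, and a negative one has no cover of size at most $Cwk$.

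Create one attribute for each candidate. The rows are the incidence vectors of the elements, with label 1, and the zero vector, with label 0. Repeat every row $r=2^{Cwk}$ times. The size of the matrix is polynomial in that of the Log-DS instance. If $S$ is a cover, then $\beta(S)=0$. Otherwise $\beta(S)\ge2r$ by (1).

For large $k$ we have $N\le2^{(Cw+3D)k}$. By the choice of $C$ and $w$,
$$N^{1-\epsilon}\le2^{(Cw-\epsilon Cw+3D)k}\le2^{(C-3b)wk-k}.$$
On a positive instance, an approximation algorithm returns a set of cost at most $N^{1-\epsilon}\alpha(m,3wk)$. By (A1) this is at most $r\,2^{-k}a\log m$, which is less than $r$ for large $k$. By (A3) it is also less than $\alpha(m,Cwk)$.

The returned set is therefore a cover of size less than $Cwk$. A negative instance has no such cover, so checking the returned set decides Log-DS. □

For MDL and AIC, trying all sets of size at most $\lceil\epsilon\log m\rceil+1$ achieves the ratio $m^{1-\epsilon}$. Indeed, every larger set costs at least $2m^\epsilon$, while $\gamma(\emptyset)\le2m$. Thus $\epsilon$ in Theorem 2 cannot be replaced by an efficiently computable function tending to zero, unless Log-DS can be solved in time $n^{o(\log n)}$.

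### 4.2 Approximating to the Ratio $1+\epsilon$ Is No Harder

For the converse we must express entropy by covering constraints. We first write $\beta$ as a multiple of the probability of a collision.

Fix $\epsilon\in(0,1/2]$ and a size $s$. Put $W=m^2/\epsilon$ and $\kappa=2^sW/\ln2$. A *probe* $(u,R)$ is drawn as follows. Choose $u\in\{0,1\}^s$ and $\tau\in(0,W]$ uniformly. Then put each row into $R$ independently with probability $1-e^{-1/\tau}$.

An $s$-tuple $S$ of attributes *fails* the probe if $R$ contains two rows that both have pattern $u$ on $S$ but have different labels. Let $p(S)$ be the probability of this event. Tuples may contain repetitions; deleting them preserves $\beta$ and lowers the penalty.

**Lemma 4.** *Every $s$-tuple satisfies $\beta(S)-\epsilon\le\kappa\,p(S)\le\beta(S)$.*

*Proof.* We have
$$g(a,b)\ln2=\int_0^\infty(1-e^{-a/\tau})(1-e^{-b/\tau})\,d\tau .$$
Indeed, both sides vanish at $a=0$, and both have derivative $\ln((a+b)/a)$ with respect to $a$. On the right, this is Frullani's integral after the substitution $t=1/\tau$.

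For $(a,b)=(m_{u0},m_{u1})$, the integrand is the probability of failure given $u$ and $\tau$. So $\kappa\,p(S)$ is obtained from $\beta(S)$ by truncating the integrals at $W$. The integrand is at most $ab/\tau^2$. The total loss is therefore at most $m^2/(4W\ln2)\le\epsilon$. □

A witness of $O(\log^2N)$ bits cannot list all failed probes. We therefore collect the probes into batches and spend one bit on each batch.

**Theorem 3.** *If $\mathrm{LOGSNP}\subseteq\mathrm{BPP}$, then for every $\epsilon>0$ the MDL and AIC costs can be approximated to the ratio $1+\epsilon$ in randomized polynomial time.*

*Proof.* It suffices to obtain the ratio $1+O(\epsilon)$ for rational $\epsilon\le1/2$. Probes can be sampled, and costs evaluated, with exponentially small error, which we ignore.

Let $S^*$ be optimal. Its size $s$ is at most $\log m+1$, because $\gamma(\emptyset)\le2m$. Let $b$ be the least positive multiple of $\epsilon$ with $b\ge\beta(S^*)$. We try all polynomially many possibilities for $(s,b)$ and return the best set found. It is thus enough to analyze the correct pair.

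Put $p=b/\kappa\le1/4$ and $r=\lfloor1/p\rfloor$, which is polynomially bounded. A *batch* consists of $r$ independent probes, and a tuple fails the batch if it fails one of them. This happens with probability $\psi(p(S))$, where $\psi(x)=1-(1-x)^r$. By the mean value theorem,
$$\psi((1+\epsilon)p)-\psi(p)\ge\epsilon pr(1-2p)^{1/p}\ge3\epsilon/64. \tag{3}$$

Draw $B=O(\epsilon^{-2}(s+1)\log N)$ independent batches. By Hoeffding's inequality and a union bound over at most $n^s$ tuples, the following holds with probability at least $0.9$: every tuple $S$ fails a fraction of the batches that is within $\epsilon/100$ of $\psi(p(S))$.

Choose a rational $\theta$ between $\psi(p)+\epsilon/100$ and $\psi(p)+2\epsilon/100$. Then $S^*$ fails at most $\theta B$ batches. Conversely, by (3), any tuple that fails at most $\theta B$ batches has $p(S)\le(1+\epsilon)p$. Lemma 4 then gives
$$\beta(S)\le(1+\epsilon)b+\epsilon\le(1+\epsilon)\beta(S^*)+3\epsilon .$$
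Its penalty is at most that of $S^*$, and $\mathrm{OPT}\ge1$. So its cost is at most $(1+4\epsilon)\mathrm{OPT}$.

We find such a tuple by solving an instance of Transversal Cover. The first $s$ groups are copies of the attribute set. Split the batches into $O(\log N)$ segments of at most $\lceil\log N\rceil$ batches each. Every segment has a group of candidates $(T,e)$, where $T$ is a subset of the segment and $0\le e\le\theta B$ is an integer. The batches in $T$ are *excused*, and $e$ is a running total. In the first segment we keep only candidates with $e=|T|$.

There are two kinds of elements.

1. For candidates $(T,e)$ and $(T',e')$ of consecutive segments with $e'\ne e+|T'|$, add an element covered by all other candidates of those two groups. This forbids the pair.
2. For every batch, every probe $(u,R)$ in it, and every two rows of $R$ with different labels, add an element. It is covered by the candidates that excuse the batch. For each $i\le s$, it is also covered by the attributes of group $i$ on which at least one of the two rows differs from $u_i$.

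A tuple extends to a covering transversal exactly when it fails at most $\theta B$ batches. The instance has polynomial size and $O(\log N)$ groups, so Lemma 1 reduces it to Log-DS in polynomial time. We obtain a covering transversal by fixing one group at a time, using the assumed algorithm with its error probability reduced by repetition. □

**Corollary 1.** *Let $\epsilon\in(0,1)$, and let $1+\epsilon\le\rho(N)\le N^{1-\epsilon}$ for large $N$. The MDL or AIC cost can be approximated to the ratio $\rho$ in randomized polynomial time if and only if $\mathrm{LOGSNP}\subseteq\mathrm{BPP}$.*

## 5 Beating the Empty Parent Set Is Equivalent to W[1]

In this section the cost is MDL, AIC, or NML. Put $L=1$ for AIC and $L=\log m$ for the other two. By the definitions and (2),
$$\alpha(S)\le2^{|S|+1}L. \tag{4}$$
Lemma 7 below shows that $\mathrm{OPT}\ge L/6$, so the empty set has ratio $O(m/L)$. We call a ratio *nontrivial* if it has the form $m/(L\,\omega(m))$ with $\omega$ computable, nondecreasing, and unbounded.

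### 5.1 Every Nontrivial Ratio Is Hard

In Sect. 4.1, a bad parent set may err on only a tiny fraction of the rows. We now make the label independent of every small parent set, by using linear forms over $\mathbb F_2$ as attributes.

**Lemma 5.** *There is a randomized polynomial-time algorithm with the following behavior. It takes $k\ge2$ and a graph with $\nu\ge\nu_0(k)$ nodes, where $\nu_0$ is computable. It outputs a vector space $\Omega$ over $\mathbb F_2$ and $n=\nu^4$ linear forms $x_1,\dots,x_n$ on $\Omega$. With $f=k^2(8k)^k$ and $K=\lceil80\log n\rceil$:*

1. *If the graph has a $k$-clique, then $x_n$ is a sum of at most $f$ other forms.*
2. *Otherwise, with probability at least $1-1/\nu$, no set of at most $K$ other forms has $x_n$ in its span.*

*Proof.* Let $d=8k$, and let $q$ be a power of two with $\nu^{1/k}\le q<2\nu^{1/k}$. Put $I=[d]\times[q]$. Give each node $v$ a vector $\varphi(v)\in\mathbb F_2^I$ with exactly one 1 in each block $\{j\}\times[q]$. All these positions are independent and uniform.

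We claim that, with probability at least $1-1/\nu$, the vectors of any $2K$ or fewer nodes are linearly independent. Choose $\nu_0$ so that $8K\le\sqrt q$. If the vectors of $s$ given nodes sum to zero, where $2\le s\le2K$, then in every block at least $s/2$ of their positions repeat an earlier one. In one block this has probability at most $2^s(s/q)^{s/2}\le q^{-s/4}$. In all $d$ blocks it has probability at most $\nu^{-2s}$. Summing over all node sets proves the claim.

We work in the tensor space $\mathbb F_2^{I^k}$, with the standard bilinear form. Let $\Lambda$ be the indicator of $(\{1\}\times[q])^k$. A point of $\Omega$ consists of a bit $y$ and tensors $R_{ij}$, $1\le i<j\le k$, such that
$$\sum_{i<j}R_{ij}=y\Lambda .$$
Set $x_n=y$.

A tensor of *type* $(i,j)$ is a product of $k$ vectors that has $\varphi(u)$ in position $i$ and $\varphi(v)$ in position $j$, for some adjacent nodes $u,v$, and arbitrary unit vectors in the other positions. For every $i<j$ and every tensor $T$ of type $(i,j)$, include the form $\langle R_{ij},T\rangle$. There are at most $k^2\nu^2(dq)^k\le k^2(2d)^k\nu^3$ such forms, which is less than $\nu^4$ for suitable $\nu_0$. Pad the list with zero forms.

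Let $v_1,\dots,v_k$ be a clique, and put $T=\varphi(v_1)\otimes\dots\otimes\varphi(v_k)$. Then $\langle\Lambda,T\rangle=1$, so $y=\sum_{i<j}\langle R_{ij},T\rangle$. For each pair $(i,j)$, expanding the other factors writes $T$ as a sum of $d^{k-2}$ tensors of type $(i,j)$. This proves the first statement.

Suppose that there is no $k$-clique and that the claim holds. Take at most $K$ of the forms $x_1,\dots,x_{n-1}$, and let $V'$ be the set of at most $2K$ nodes used to define them. Extend $\varphi(V')$ to a basis of $\mathbb F_2^I$. For a basis vector $b$, let $b^*$ be the corresponding vector of the dual basis. Write $\Lambda$ as a sum of terms $b_1^*\otimes\dots\otimes b_k^*$.

Each term has a pair $i<j$ such that $(b_i,b_j)$ is not of the form $(\varphi(u),\varphi(v))$ with $u,v\in V'$ adjacent. Otherwise the term would exhibit a $k$-clique. Assign each term to one such pair, and let $R_{ij}$ be the sum of the terms assigned to $(i,j)$. Together with $y=1$, these tensors form a point of $\Omega$.

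Every chosen form vanishes at this point, because each term contributes a factor $\langle b_i^*,\varphi(u)\rangle\langle b_j^*,\varphi(v)\rangle=0$. Since $x_n=1$ there, $x_n$ is not in their span. □

Let $m=n^{20}$, so that $K=\lceil4\log m\rceil$. Form the matrix $X$ by evaluating the forms at $m$ independent uniform points of $\Omega$.

**Lemma 6.** *Suppose that no set of at most $K$ other forms has $x_n$ in its span. Then, with probability $1-O(1/n)$, every parent set costs at least $m-O(\sqrt m\log^2m)$ under all three costs, and the empty set is the unique MDL optimum.*

*Proof.* Let $s=|S|\le K$. Some point of $\Omega$ has $x_S=0$ and $x_n=1$, and translation by this point flips the label while preserving $x_S$. Hence, given the columns of $S$, the labels are independent fair bits.

*AIC and MDL.* By (1), $m-\beta(S)\le\sum_uZ_u^2$, where $Z_u=(m_{u1}-m_{u0})/\sqrt{m_u}$ and the sum is over nonempty cells. Given the cells, the $Z_u$ are independent and satisfy $\mathbb E\,e^{\theta Z_u}\le e^{\theta^2/2}$. Put $\theta=\sqrt{2\lambda}\,\xi$ and average over a standard normal $\xi$. For $0<\lambda\le1/4$ this gives
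$$\mathbb E\,e^{\lambda Z_u^2}\le(1-2\lambda)^{-1/2}\le e^{\lambda+2\lambda^2}.$$
By Markov's inequality, the bound
$$m-\beta(S)\le(1+2\lambda)2^s+\lambda^{-1}(2s+1)\ln n \tag{5}$$
fails with probability at most $n^{-2s-1}$. So with probability $1-O(1/n)$ it holds for all $S$ with $s\le\log m$, and for both $\lambda=m^{-1/2}$ and $\lambda=1/4$.

The first choice of $\lambda$ gives the claimed bound for AIC when $s\le\log m$. Larger sets have penalty above $m$. The MDL cost is at least the AIC cost.

For $1\le s\le\log m$ and large $n$, the second choice gives
$$m-\beta(S)\le(2^s-1)(3+12\ln n)<\tfrac12(2^s-1)\log m .$$
Thus $\gamma_{\rm MDL}(S)>m+\frac12\log m\ge\gamma_{\rm MDL}(\emptyset)$. For larger sets the penalty alone gives the same inequality.

*NML.* Let $s\le K$. Since $2^{-\gamma(S)}$ sums to 1 over the label columns, $\Pr[\gamma(S)\le m-z]\le2^{-z}$. Take $z=(2s+1)\log n$. With probability $1-O(1/n)$, all these sets cost at least $m-O(\log^2m)$.

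The NML cost depends on $S$ only through its cells. So the same bound holds for every set of forms of rank at most $K$.

Every other set contains $K$ linearly independent forms. Their patterns are independent across the rows and uniform on $\{0,1\}^K$. Let $r=\lceil4\log n\rceil$. The probability that at least $r$ rows repeat an earlier pattern is at most $(m^2/2^K)^r\le n^{-2K}$. A union bound over at most $n^K$ choices shows that, with probability at least $1-1/n$, all such sets have more than $m-r$ cells. By (2), each cell adds at least 1 to the penalty. □

**Theorem 4.** *If the MDL, AIC, or NML cost can be approximated to a nontrivial ratio in randomized polynomial time, then Clique has a randomized fixed-parameter algorithm.*

*Proof.* Let the ratio be $m/(L\,\omega(m))$. Add isolated nodes to the graph until Lemmas 5 and 6 apply with small error probability and $\omega(m)\ge2^{f+3}$. The number of nodes required is a computable function of $k$. Construct $X$ and run the approximation algorithm.

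If there is a $k$-clique, then at most $f$ attributes determine the label, so $\mathrm{OPT}\le2^{f+1}L$ by (4). With probability at least $2/3$, the returned set costs at most $m/4$. If there is no $k$-clique, then with probability at least $2/3$ every set costs at least $m/2$. The cost of the returned set distinguishes the two cases. □

### 5.2 The Threshold and the Hypothesis Are Optimal

We first show that a very cheap parent set yields a good predictor on few attributes. This holds even for NML, whose penalty does not directly limit the number of parents.

**Lemma 7.** *We always have $\mathrm{OPT}\ge L/6$. If $\mathrm{OPT}\le tL$ for an integer $t\ge1$, then some Boolean function of at most $6t$ attributes mispredicts at most $2t\sqrt m\log m$ labels.*

*Proof.* Let $S$ be optimal. By (1), predicting the majority label in each cell makes at most $\mathrm{OPT}/2$ errors. For MDL and AIC the penalty is at least $2^{|S|-1}L$, and both claims follow.

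For NML, call a cell *large* if it has at least $\sqrt m$ rows. By (2), a large cell adds at least $L/6$ to the penalty, and every cell adds at least 1. There is either a large cell or more than $\sqrt m$ cells, which proves the first claim.

If $\mathrm{OPT}\le tL$, then there are at most $6t$ large cells, and the other cells hold at most $t\sqrt m\log m$ rows. At most $6t$ attributes of $S$ suffice to distinguish the large cells from one another: repeatedly add an attribute that splits a class of cells not yet distinguished. On these attributes, predict the majority label of each large cell. □

**Theorem 5.** *The following hold for each of the MDL, AIC, and NML costs.*

1. *For every constant $\delta>0$, the ratio $\delta m/L$ is achievable in deterministic polynomial time.*
2. *A nontrivial ratio is achievable in randomized polynomial time if and only if Clique has a randomized fixed-parameter algorithm.*

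*Proof.* Given an integer $t\ge1$, put $k=6t$ and $\eta=1/(12t^2)$. There is a computable $m_0(t)$ such that $m\ge m_0(t)$ implies
$$2t\log m/\sqrt m\le\eta,\qquad 2^{k+1}L\le m/t .$$
Consider predictors that use at most $k$ attributes. Suppose that we find one whose error rate is within $2\eta$ of the best. We claim that its attribute set $S$ has ratio at most $12m/(tL)$.

By (4), $\gamma(S)\le2m$, which proves the claim if $\mathrm{OPT}>tL$. Otherwise Lemma 7 shows that the error rate is at most $3\eta$. By concavity, $\beta(S)\le mH(3\eta)\le m/t$. Hence $\gamma(S)\le2m/t$, and the claim follows from $\mathrm{OPT}\ge L/6$. For constant $t$, exhaustive search now proves the first statement.

One direction of the second statement is Theorem 4. For the other, put $\ell=\lceil(\log n)/k\rceil$, and sample $B$ segments of $\ell$ rows each, with replacement. There are at most $n^k2^{2^k}$ predictors. By Hoeffding's inequality, a number $B$ computable from $t$ ensures that, with probability at least $0.9$, all their sample error rates are within $\eta$ of their true rates. It then suffices to minimize the sample error.

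For each function $F:\{0,1\}^k\to\{0,1\}$ and each bound $0\le E\le B\ell$, build a graph with $k+B$ parts. The first $k$ parts are copies of the attribute set. The part for a segment consists of pairs $(Z,e)$ with $Z\in\{0,1\}^{\ell\times k}$ and $0\le e\le E$. Let $\mathrm{err}(Z)$ count the errors that $F$ makes on the rows of $Z$ against the labels of that segment. In the first segment keep only pairs with $e=\mathrm{err}(Z)$.

Join all nodes of different parts, with two exceptions:

- an attribute in part $i$ and a pair $(Z,e)$, if the values of the attribute on that segment differ from column $i$ of $Z$;
- pairs $(Z,e)$ and $(Z',e')$ of consecutive segments, if $e'\ne e+\mathrm{err}(Z')$.

Cliques of size $k+B$ correspond to $k$-tuples of attributes on which $F$ makes at most $E$ sample errors. The graph has at most $kn+B2^kn(B\ell+1)$ nodes. Using the assumed Clique algorithm, with repetition and self-reduction, we minimize the sample error in time $h(t)N^{O(1)}$ for a computable $h$.

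Finally, let $t(m)$ be the largest $t$ for which a fixed program computes $h(1),m_0(1),\dots,h(t),m_0(t)$ within $m$ steps and all these values are at most $m$. Put $t(m)=1$ if there is no such $t$. This function is computable, nondecreasing, and unbounded. With $t=t(m)$, the algorithm runs in polynomial time and has the nontrivial ratio $12m/(t(m)L)$. □

## 6 Concluding Remarks

For MDL and AIC, the complexity of parent assignment depends on the required accuracy as follows. Exact minimization is LOGNP-hard. Every ratio from $1+\epsilon$ to $N^{1-\epsilon}$ is equivalent to LOGSNP, and achieving some nontrivial ratio is equivalent to the tractability of W[1], both for randomized algorithms. Every constant multiple of $m/L$ is achievable in polynomial time. The last two statements also hold for NML.

Several ingredients come from earlier work. The encoding of covers by a stacked matrix is Koivisto's [1], and amplification by copies is related to the weight removal of Chen and Lin [5]. Lemma 3 builds on the composition of Lin, Ren, Sun, and Wang [7], which uses threshold graphs obtained from codes [13]. From it we take the candidates that store a column of hash values and the elements that refute a short list of such columns. The second layer of hashing and the filters are what keep the construction within size $2^{O(k)}$ and cover size $O(k)$. The batches in Theorem 3 are in the spirit of Bloom filters [14] and of approximate counting by hashing [15].

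Bhattacharyya, Gadekar, Ghoshal, and Saket [16] combined linear equations to show that $k$-parities are W[1]-hard to learn weakly by functions of $k$ variables. We use the same passage from linear independence to unpredictability. For sparse solutions of linear systems, constant gaps were proved in [17]; Lemma 5 supplies the logarithmic gap needed here. Its sparse independent vectors are familiar from Siegel's hash functions [18]. Cutting a logarithmic sample into segments, as in Theorem 5, is a standard device; compare the treatment of small universes in [7].

Some questions remain. We do not know whether exact Parent Assignment belongs to LOGNP. The reductions in Theorems 3 and 4 and in the second part of Theorem 5 are randomized, and we have not removed the randomness. Finally, the hard instances of Sect. 5 rely on parities, which no small subset of the parents reveals. It would be useful to know which weak assumptions on the data permit a nontrivial ratio.

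## References

1. Koivisto, M.: Parent assignment is hard for the MDL, AIC, and NML costs. In: COLT 2006, LNAI 4005 (2006) 289–303
2. Cooper, G.F., Herskovits, E.: A Bayesian method for the induction of probabilistic networks from data. Machine Learning **9** (1992) 309–347
3. Papadimitriou, C., Yannakakis, M.: On limited nondeterminism and the complexity of the V-C dimension. Journal of Computer and System Sciences **53** (1996) 161–170
4. Cai, L., Juedes, D., Kanj, I.: The inapproximability of non-NP-hard optimization problems. Theoretical Computer Science **289** (2002) 553–571
5. Chen, Y., Lin, B.: The constant inapproximability of the parameterized dominating set problem. SIAM Journal on Computing **48** (2019) 513–533
6. Karthik C. S., Laekhanukit, B., Manurangsi, P.: On the parameterized complexity of approximating dominating set. Journal of the ACM **66** (2019) Article 33
7. Lin, B., Ren, X., Sun, Y., Wang, X.: Constant approximating parameterized k-SetCover is W[2]-hard. In: SODA (2023) 3305–3316
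8. Guruswami, V., Ren, X.: Almost optimal FPT inapproximability for k-SetCover. arXiv:2609.19685 (2026)
9. Lin, B., Zheng, X.: Near-logarithmic inapproximability of parameterized set cover. arXiv:2609.19623 (2026)
10. Topsøe, F.: Bounds for entropy and divergence for distributions over a two-element set. Journal of Inequalities in Pure and Applied Mathematics **2** (2001)
11. MacWilliams, F.J., Sloane, N.J.A.: The Theory of Error-Correcting Codes. North-Holland (1977)
12. Downey, R.G., Fellows, M.R.: Parameterized Complexity. Springer (1999)
13. Karthik C. S., Livni Navon, I.: On hardness of approximation of parameterized set cover and label cover: Threshold graphs from error correcting codes. In: SOSA (2021) 210–223
14. Bloom, B.H.: Space/time trade-offs in hash coding with allowable errors. Communications of the ACM **13** (1970) 422–426
15. Stockmeyer, L.: The complexity of approximate counting. In: STOC (1983) 118–126
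16. Bhattacharyya, A., Gadekar, A., Ghoshal, S., Saket, R.: On the hardness of learning sparse parities. In: ESA (2016); arXiv:1511.08270
17. Bhattacharyya, A., Bonnet, É., Egri, L., Ghoshal, S., Karthik C. S., Lin, B., Manurangsi, P., Marx, D.: Parameterized intractability of even set and shortest vector problem. Journal of the ACM **68** (2021); arXiv:1909.01986
18. Siegel, A.: On universal classes of extremely random constant-time hash functions. SIAM Journal on Computing **33** (2004) 505–543
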